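# The Complexity of Iterated Axiom Weakening

Claude

*Autonomous unpublished manuscript*

## Abstract

Axiom weakening repairs an ontology by generalising and specialising the concepts in its axioms. Troquard et al. proved that recognising the result of one refinement step is PTime-complete in $\mathcal{EL}$ and ExpTime-complete in $\mathcal{ALC}$. We show that the same bounds hold for arbitrarily many steps. If the input limits the number of steps, the problem is NP-complete in $\mathcal{EL}$ and remains ExpTime-complete in $\mathcal{ALC}$. If the target need only be reached up to equivalence, it is NP-complete for $\mathcal{EL}$ specialisation, ExpTime-complete for $\mathcal{EL}$ generalisation, and undecidable in $\mathcal{ALC}$, even for a fixed TBox. It is also undecidable whether an $\mathcal{ALC}$ ontology has a weakening repair that entails given axioms. Finally, with uniformly drawn weakenings and a fair rule for selecting axioms, the repair algorithm takes at most exponentially many iterations in expectation. For one such rule we prove an exponential lower bound.

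## 1 Introduction

An inconsistent ontology can be repaired by deleting axioms, but a deleted axiom takes its correct consequences with it. Troquard et al. (2018) proposed to weaken axioms instead, using a generalisation operator $\gamma$ and a specialisation operator $\rho$. Their main theorem says that deciding $D\in\gamma(C)$ or $D\in\rho(C)$ costs as much as subsumption: it is PTime-complete in $\mathcal{EL}$ and ExpTime-complete in $\mathcal{ALC}$.

That theorem concerns one step, whereas a repair applies the operators repeatedly. One step has polynomially many outcomes, which can be listed. Iteration can produce infinitely many. Confalonieri et al. (2022) proved that random iteration terminates with probability one. To our knowledge, neither the complexity of iterated membership nor a bound on the expected number of iterations was known.

Our main result, Theorem 5, determines the complexity of iterated membership for both operators and both logics. The one-step bounds extend to any number of steps. In $\mathcal{EL}$, however, it is NP-hard to minimise the number of steps. Asking whether the *meaning* of a concept can be reached is harder still: this is ExpTime-complete for $\mathcal{EL}$ generalisation and undecidable in $\mathcal{ALC}$.

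We first recall the operators and then prove the classification. Next we turn to whole repairs, studying the preservation of wanted consequences and the expected number of iterations. We end with related work and open questions. Three routine lemmas are proved in the appendix.

## 2 Preliminaries

We use the standard semantics of description logics (Baader et al. 2003). $\mathcal{ALC}$ concepts are in negation normal form, the form on which the operators are defined. They are built from the leaves $\top,\bot,A,\neg A$ with $\sqcap,\sqcup,\exists r,\forall r$. $\mathcal{EL}$ allows only names, $\top$, $\sqcap$ and $\exists r$, and $\mathcal{EL}_\bot$ adds $\bot$. Subsumption w.r.t. a TBox is ExpTime-complete in $\mathcal{ALC}$ and PTime-complete in $\mathcal{EL}$ and $\mathcal{EL}_\bot$, already between names (Baader et al. 2003; Baader, Brandt, and Lutz 2005).

Concepts are syntax trees, so order and bracketing matter. Unbracketed conjunctions associate to the left. A *position* is a node of the tree, with $\neg A$ counted as one leaf. The size $|C|$ is the number of positions, and sizes of TBoxes and ontologies are sums of concept sizes.

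The set $\mathsf{sub}(C)$ contains the subconcepts of $C$, including $A$ when $\neg A$ occurs. The set $\mathsf{sub}(\mathcal T)$ contains $\top$, $\bot$ and the subconcepts of the TBox $\mathcal T$. Throughout, $n=2|\mathcal T|+2$. This bounds both the cardinality of $\mathsf{sub}(\mathcal T)$ and the sizes of its members. Subsumption $\sqsubseteq$, strict subsumption $\sqsubset$, equivalence $\equiv$ and satisfiability are taken w.r.t. $\mathcal T$.

**Definition 1** (Troquard et al. 2018). The *covers* of $F$ are
$$\begin{aligned}
\mathsf{UpCov}(F)&=\{S\in\mathsf{sub}(\mathcal T)\mid F\sqsubseteq S,\ \text{no } S'\in\mathsf{sub}(\mathcal T)\text{ has }F\sqsubset S'\sqsubset S\},\\
\mathsf{DownCov}(F)&=\{S\in\mathsf{sub}(\mathcal T)\mid S\sqsubseteq F,\ \text{no } S'\in\mathsf{sub}(\mathcal T)\text{ has }S\sqsubset S'\sqsubset F\}.
\end{aligned}$$
A *generalisation step* replaces the subconcept $F$ at one position by a member of $\mathsf{UpCov}(F)$. If $F=\neg A$, it may instead use $\mathsf{nnf}(\neg S)$ with $S\in\mathsf{DownCov}(A)$. The concepts obtained from $C$ in one step, in at most $k$ steps, and in finitely many steps form $\gamma(C)$, $\gamma^k(C)$ and $\gamma^*(C)$. Exchanging the two covers defines *specialisation* and $\rho,\rho^k,\rho^*$.

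This is the original recursive definition, unfolded. The first two items below are essentially in the original paper.

**Lemma 2.** *The following hold for $\gamma$, and for $\rho$ with subsumptions reversed.*

1. *If $D\in\gamma^*(C)$, then $C\sqsubseteq D$.*
2. *If $F\sqsubseteq S\in\mathsf{sub}(\mathcal T)$, then at most $n$ steps at the root lead from $F$ to $S$ through members of $\mathsf{sub}(\mathcal T)$.*
3. *Let $G$ be satisfiable, and let the name $H$ not occur in $\mathcal T,G,F_1,\dots,F_m$. Then $\gamma^*(H\sqcap F_1\sqcap\dots\sqcap F_m)$ contains a concept equivalent to $H\sqcap G$ iff $F'_1\sqcap\dots\sqcap F'_m\equiv G$ for some $F_i'\in\gamma^*(F_i)$.*

We also need a standard description of subsumption in $\mathcal{EL}_\bot$ (cf. Lutz and Wolter 2010). The set $\mathsf{at}(E)$ of *atoms* of $E$ consists of its top-level conjuncts that are names, $\bot$ or existential restrictions. A set $\mathcal S$ of atoms

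- *matches* $F$ if it contains the non-existential atoms of $F$ and, for every $\exists r.G\in\mathsf{at}(F)$, some $\exists r.G'$ with $G'\sqsubseteq G$;
- *clashes* if it contains $\bot$ or some $\exists r.G$ with $G$ unsatisfiable.

Let $\mathsf{sat}(E)$ be the least superset of $\mathsf{at}(E)$ that includes $\mathsf{at}(R)$ whenever it matches the left side of a GCI $L\sqsubseteq R$ of $\mathcal T$. We then say that this GCI *fires*.

**Lemma 3.** *In $\mathcal{EL}_\bot$, $E\sqsubseteq F$ iff $\mathsf{sat}(E)$ clashes or matches $F$.*

## 3 Complexity

**Definition 4.** Given $\mathcal T$, $C$ and $D$:

- *$\gamma$-reachability* asks whether $D\in\gamma^*(C)$;
- *bounded $\gamma$-reachability* asks whether $D\in\gamma^k(C)$, where $k$ is also given;
- *semantic $\gamma$-reachability* asks whether $D'\equiv D$ for some $D'\in\gamma^*(C)$.

The problems for $\rho$ are defined likewise.

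**Theorem 5.** *These problems are complete for the following classes.*

| | $\mathcal{EL}$, $\gamma$ | $\mathcal{EL}$, $\rho$ | $\mathcal{ALC}$, $\gamma$ or $\rho$ |
|---|---|---|---|
| reachability | PTime | PTime | ExpTime |
| bounded reachability | NP | NP | ExpTime |
| semantic reachability | ExpTime | NP | $\Sigma^0_1$ (undecidable) |

*The $\mathcal{EL}$ entries also hold for $\mathcal{EL}_\bot$. The bound $k$ may be unary or binary. For each operator, undecidability holds for a fixed TBox.*

All upper bounds rest on a tree grammar for the iterated refinements (Lemma 6). Theorems 7 and 8 give the first two rows, and Theorems 9, 10 and 14 give the third.

### Reachability and bounded reachability

Let $\mathcal N$ consist of the subconcepts of $C$, of the members of $\mathsf{sub}(\mathcal T)$, and of the concepts $\mathsf{nnf}(\neg S)$ with $S\in\mathsf{sub}(\mathcal T)$. The last group is omitted when $C$ and $\mathcal T$ contain no negation. Take a nonterminal $[F]$ for each $F\in\mathcal N$, and the productions

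- (J) $[F]\to[S]$, if $F\sqsubseteq S\in\mathsf{sub}(\mathcal T)$;
- (N) $[\neg A]\to[\mathsf{nnf}(\neg S)]$, if $S\in\mathsf{DownCov}(A)$;
- (U) $[f(F_1,\dots,F_j)]\to f([F_1],\dots,[F_j])$, where $f$ is a constructor, or a leaf when $j=0$.

For $\rho$, reverse the subsumption in (J) and use $\mathsf{UpCov}$ in (N).

**Lemma 6.** *The nonterminal $[F]$ generates exactly $\gamma^*(F)$. Every $D\in\gamma^*(F)$ is reached in at most $n\cdot\mathbf{card}(\mathcal N)\cdot|D|$ steps. The same holds for $\rho$.*

*Proof.* Erase the square brackets in a derivation. Then (U) changes nothing, (N) is one step, and (J) is at most $n$ steps by Lemma 2.2. So every generated concept is in $\gamma^*(F)$. A shortest derivation of $D$ uses (U) once per position of $D$, after fewer than $\mathbf{card}(\mathcal N)$ other productions at that position. This gives the bound.

Conversely, $[F]$ generates $F$ by (U), so it suffices to show closure under steps. Let a step rewrite an occurrence of $E$ in a generated concept. This occurrence was derived from some $[G]$, so $G\sqsubseteq E$. If $E$ is replaced by $S\in\mathsf{UpCov}(E)$, then $G\sqsubseteq S$, and we can derive $S$ from $[G]$ by (J) and (U). Otherwise $E=\neg A$ was produced from $[\neg A]$, and we use (N) and (U) there. The argument for $\rho$ is symmetric. ∎

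**Theorem 7.** *For both operators, reachability is PTime-complete in $\mathcal{EL}$ and $\mathcal{EL}_\bot$, and bounded reachability is in NP. In $\mathcal{ALC}$, both problems are ExpTime-complete.*

*Proof.* The grammar is built with polynomially many subsumption tests. We then compute, bottom-up and in polynomial time, the nonterminals that generate each subconcept of $D$.

For the bounded problem, Lemma 6 lets us guess a sequence of polynomial length. A step adds at most $n$ to the size and is checked with polynomially many subsumption tests. In $\mathcal{ALC}$, all guesses can be tried in exponential time.

For hardness, let $A,B$ be names in $\mathcal T$. By Lemma 2, $A\sqsubseteq B$ is equivalent to each of $B\in\gamma^*(A)$, $B\in\gamma^n(A)$, $A\in\rho^*(B)$ and $A\in\rho^n(B)$. ∎

**Theorem 8.** *For both operators, bounded reachability with unary $k$ is NP-hard in $\mathcal{EL}$, even without roles.*

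*Proof for $\gamma$.* We reduce from vertex cover. Take a number $k\le m$ and a graph on $1,\dots,m$. We may assume that $m\ge3$ and that $1,2$ are not adjacent. Put
$$C=X_1\sqcap\dots\sqcap X_m,\qquad D=Y_1\sqcap(Y_2\sqcap(\dots\sqcap Y_m)).$$
The TBox contains $X_v\sqsubseteq Y_v$ for each vertex, $X_u\sqcap X_v\sqsubseteq B_0$ for each edge, and the chain $B_0\sqsubseteq B_1\sqsubseteq\dots\sqsubseteq B_k\sqsubseteq D$. Let $C_W$ be $C$ with $Y_v$ in place of $X_v$ for all $v\in W$. Then $W$ is a vertex cover iff $C_W\not\sqsubseteq B_k$. We show that a cover of size at most $k$ exists iff $D\in\gamma^{k+1}(C)$.

[⇒] We reach $C_W$ with one step per vertex of $W$. Every member of $\mathsf{sub}(\mathcal T)$ strictly below $D$ is subsumed by $B_k$. So $D\in\mathsf{UpCov}(C_W)$ when $W$ is a cover.

[⇐] Fix a sequence of at most $k+1$ steps from $C$ to $D$. A conjunction equivalent to $B_i$ must contain $B_i$. The first step introducing $B_i$, for $i\ge1$, rewrites some $F$ with $F\sqsubseteq B_{i-1}\sqsubset B_i$. Hence $F\equiv B_{i-1}$, and $B_{i-1}$ was introduced earlier. So $B_k$ cannot appear before step $k+1$, and no rewritten subconcept is equivalent to $B_k$.

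Say that a concept *mentions* $v$ if it contains $X_v$ or $Y_v$. Let a step replace $F$ by $S$. If $F\not\sqsubseteq B_k$, only the GCIs $X_v\sqsubseteq Y_v$ fire on $F$. If $F\sqsubset B_k$, then $S$ is not strictly above $B_k$, so $S$ is some $B_i$ or consists of names $X_v$ occurring in $F$. In both cases $S$ mentions only vertices that $F$ mentions. Since $D$ mentions all vertices, no step may lose one.

As $C$ and $D$ are bracketed differently, some step is not at a leaf. The first such step is applied to some $C_W$ with $\mathbf{card}(W)\le k$. Its replacement mentions $1$ and $2$, so it is $D$, and the step is at the root. Since $B_k\sqsubset D$, we have $C_W\not\sqsubseteq B_k$. So $W$ is a cover.

*Proof for $\rho$.* Take a CNF formula with $m\ge2$ variables, whose clauses are nonempty sets of literals $p_i,\bar p_i$. Put $U_i=\{x_i,y_i,p_i,\bar p_i\}$ and $U_{\le i}=U_1\cup\dots\cup U_i$.

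- The *small* sets are $\{x_i\}$, $\{x_i,y_i\}$, $\{x_i,p_i\}$ and $\{x_i,\bar p_i\}$.
- The *large* sets are $U_{\le i}\setminus(a\cup c)$ for $2\le i\le m$, where $a$ is empty or a pair $\{p_j,\bar p_j\}$, and $c$ is empty or a clause.

For each such set $\Phi$ take names $(\Phi,h)$ with $0\le h\le m+1$, except that a singleton has only the name $X_i=(\{x_i\},0)$. The TBox contains $(\Phi,h)\sqsubseteq(\Phi',h')$ whenever $\Phi\supsetneq\Phi'$, or $\Phi=\Phi'$ and $h>h'$. Put $C=X_1\sqcap\dots\sqcap X_m$ and $D=(U_{\le m},0)$. We show that the formula is satisfiable iff $D\in\rho^{m+1}(C)$.

A sequence ending in $D$ never introduces $\bot$. In a $\bot$-free sequence of at most $m+1$ steps, every concept is a conjunction of names $Z_i\sqcap\dots\sqcap Z_m$ of the following shape. The set of $Z_i$ contains $x_1$ and lies in $U_{\le i}$. For $j>i$, the set of $Z_j$ is small and contains $x_j$. Moreover, every step that changes the concept is of one of three kinds:

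- (a) $X_j$ becomes $(\Phi,0)$ for a two-element small set $\Phi\ni x_j$;
- (b) another leaf $(\Phi,h)$ becomes $(\Phi,h+1)$;
- (c) a prefix $Z_i\sqcap\dots\sqcap Z_j$ with $j>i$ becomes $(\Phi,0)$, where $\Phi$ is a minimal large set including the sets of these conjuncts.

Both assertions follow by induction. For (a), a large set containing $x_j$ properly includes $\{x_j,y_j\}$. For (b), we have $h\le m$ before each of the first $m+1$ steps. For (c), a set containing $x_1$ and $x_j$ is large and is not the set of any conjunct. Also $\Phi\subseteq U_{\le j}$, because large sets are closed under intersection with $U_{\le j}$.

Call a concept *stuck* if, for some $l$, $X_l$ is not a conjunct and no conjunct's set contains $p_l$ or $\bar p_l$. Suppose that the prefix in (c) misses both literals of a variable $l\le j$. Write $\Phi=U_{\le j}\setminus(a\cup c)$. Either $a$ is the pair of a variable at most $j$, or replacing $a$ by $\{p_l,\bar p_l\}$ shows, by minimality, that $\Phi$ misses both literals of $l$. In both cases the result is stuck. It follows that all three kinds of step preserve being stuck.

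Since $D$ is not stuck, a sequence ending in $D$ never applies (c) to a prefix containing some $X_l$. So each $X_l$ needs its own step (a), which must select a literal. The one remaining step is (c) at the root. It can produce $D$ iff no smaller large set contains all the $x_l$ and all selected literals. This holds iff every clause contains a selected literal. ∎

### Semantic reachability in $\mathcal{EL}$

**Theorem 9.** *Semantic $\gamma$-reachability is ExpTime-complete in $\mathcal{EL}$ and $\mathcal{EL}_\bot$.*

*Proof of membership.* Let $\Phi=\mathsf{sub}(\mathcal T)\cup\mathsf{sub}(D)$. The *profile* of $E$ consists of
$$\mathsf{up}(E)=\{S\in\Phi\mid E\sqsubseteq S\},\qquad \mathsf{dn}(E)=\{S\in\Phi\mid S\sqsubseteq E\}.$$
Write $\hat E$ for the conjunction of $\mathsf{up}(E)$. We claim that
$$\begin{aligned}
\mathsf{up}(E\sqcap F)&=\mathsf{up}(\hat E\sqcap\hat F), &\mathsf{dn}(E\sqcap F)&=\mathsf{dn}(E)\cap\mathsf{dn}(F),\\
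\mathsf{up}(\exists r.E)&=\mathsf{up}(\exists r.\hat E), &\mathsf{dn}(\exists r.E)&=\{S\in\Phi\mid S\sqsubseteq\exists r.S'\text{ for some }S'\in\mathsf{dn}(E)\}.
\end{aligned}$$

In the equations for $\mathsf{up}$, the inclusion $\supseteq$ follows from $E\sqsubseteq\hat E$. If an argument is unsatisfiable, both sides equal $\Phi$. Otherwise the atoms of the left concept do not clash, and every atom in $\Phi$ that they match is matched by the atoms of the right concept. So every GCI that fires on the left also fires on the right, and Lemma 3 gives $\subseteq$. The first equation for $\mathsf{dn}$ is immediate. For the second, take $S'=\bot$ if $S$ is unsatisfiable, and otherwise apply Lemma 3 to $\mathsf{sat}(S)\subseteq\Phi$.

Thus the profile of a concept is computable in polynomial time from the profiles of its immediate subconcepts. There are exponentially many profiles. A least fixpoint computation over the grammar therefore finds, in exponential time, all profiles generated by each nonterminal. We accept iff $[C]$ generates one with $D$ in both components.

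*Proof of hardness.* It is ExpTime-hard to decide whether given nondeterministic bottom-up tree automata $\mathcal A_1,\dots,\mathcal A_m$ accept a common tree (Seidl 1994; Comon et al. 2007). We may assume that $m\ge2$, that the state sets are disjoint, and that $\mathcal A_i$ has one final state $q_i$. By the usual binary coding, we may also assume that the alphabet consists of binary symbols and one constant $A$.

Treat $A$ and the states as concept names. Write $f(E_1,E_2)$ for $\exists f_1.E_1\sqcap\exists f_2.E_2$, with two roles for each symbol $f$. Trees are now concepts. The TBox contains

- $X\sqsubseteq A$, $X\sqsubseteq f(X,X)$, $U\sqsubseteq A$ and $U\sqsubseteq f(U,U)$, for all $f$;
- $A\sqsubseteq q$ or $f(q',q'')\sqsubseteq q$, for each transition of that form;
- $G\sqcap q_1\sqcap\dots\sqcap q_m\sqsubseteq U$.

Put $C=H\sqcap G\sqcap X$ and $D=H\sqcap(G\sqcap U)$ with $H$ fresh. Every tree $t$ satisfies $t\in\gamma^*(X)$ and $U\sqsubseteq t$. If all automata accept $t$, then $G\sqcap t\equiv G\sqcap U$, so the instance is positive.

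Conversely, for a positive instance Lemma 2 gives $E\in\gamma^*(X)$ with $G\sqcap E\sqsubseteq U$ and $G\sqcap U\sqsubseteq E$. Consider one-point interpretations with all role loops. Making every name except $X$ true gives a model, so $E$ does not contain $X$. Making every name except $G,U$ true also gives a model, so $G$, $U$ and $\bot$ occur nowhere in a derivation from $[X]$.

Every conjunction in $E$ therefore comes from a nonterminal $[f(Y,Y')]$. No GCI fires on $\top$ or on a single existential restriction. So this conjunction has the form $B_1\sqcap B_2$, where each $B_j$ is $\top$ or an $\exists f_j$-restriction.

We show by induction on the subconcepts $F$ of $E$: if $F\sqsubseteq s_i$ for a state $s_i$ of each $\mathcal A_i$, then one tree reaches all the $s_i$.

- If $F=A$, only leaf transitions fire, and the tree $A$ works.
- If $F=f(F_1,F_2)$, exactly the transitions $f(q',q'')\sqsubseteq q$ with $F_1\sqsubseteq q'$ and $F_2\sqsubseteq q''$ fire. Choose one producing each $s_i$, and apply the induction hypothesis to $F_1$ and $F_2$.
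- Otherwise no GCI fires and $\mathsf{sat}(F)$ contains at most one state. As $m\ge2$, the premise fails.

Finally, $U$ enters $\mathsf{sat}(G\sqcap E)$ only through the last GCI, and $G$ occurs in no other GCI. Hence $E\sqsubseteq q_i$ for all $i$, and the automata accept a common tree. ∎

**Theorem 10.** *Semantic $\rho$-reachability is NP-complete in $\mathcal{EL}$ and $\mathcal{EL}_\bot$.*

*Proof of membership.* If $D$ is unsatisfiable we accept, since $\bot\in\rho^*(C)$. Otherwise all subconcepts of $D$ are satisfiable. Call $(M,F)\in\mathcal N\times\mathsf{sub}(D)$ *good* if $[M]$ generates a concept equivalent to $F$.

A *certificate* for $(M,F)$ is a partial derivation from $[M]$ in which each remaining nonterminal $[M']$ is labelled with a proper subconcept $F'$ of $F$. Substituting the labels must give a concept equivalent to $F$. The certificate *uses* these pairs $(M',F')$. If they are good, so is $(M,F)$.

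We show that every good pair has a polynomial-size certificate using only good pairs. This suffices. The algorithm guesses a set of pairs containing $(C,D)$, each with a certificate using only pairs in the set. By induction on $|F|$, all pairs in such a set are good.

Let $E\in\rho^*(M)$ with $E\equiv F$. For each atom $\exists r.G$ of $E$, if some $S\in\mathsf{sub}(\mathcal T)$ has $S\sqsubseteq G$ and $F\sqsubseteq\exists r.S$, replace $G$ by $S$. The result, still called $E$, is in $\rho^*(M)$ by Lemma 2.2 and is equivalent to $F$.

Now let $\exists r.G\in\mathsf{at}(E)$, where $G\notin\mathsf{sub}(\mathcal T)$ and $G$ is $\sqsubseteq$-minimal among the fillers of $r$ in $\mathsf{at}(E)$. Lemma 3 gives $\exists r.F'\in\mathsf{sat}(F)$ and $\exists r.G'\in\mathsf{sat}(E)$ with $G'\sqsubseteq F'\sqsubseteq G$. Neither $F'$ nor $G'$ is in $\mathsf{sub}(\mathcal T)$, or $G$ would have been replaced. So these atoms are in $\mathsf{at}(F)$ and $\mathsf{at}(E)$ respectively, and minimality gives $G\equiv F'$.

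We can therefore mark polynomially many atom occurrences of $E$ whose conjunction is equivalent to $E$. Each is a name, has its filler in $\mathsf{sub}(\mathcal T)$, or has a filler equivalent to a proper subconcept of $F$. Prune the derivation tree of $E$ as follows.

1. Whenever a nonterminal repeats on a path with the same nonempty set of marked atoms below it, cut out the part between the occurrences. This deletes only unmarked conjuncts.
2. Each maximal top-level conjunct without marked atoms is derived from some $[M']$. Replace it by $M'$, which subsumes it.
3. Derive each marked filler in $\mathsf{sub}(\mathcal T)$ by one (J) followed by (U). Leave every other marked filler as a nonterminal, labelled with its equivalent $F'$.

After substitution, the result subsumes $E$ and keeps all marked atoms up to equivalence. So it is equivalent to $F$. With $j$ marked atoms, at most $2j\cdot\mathbf{card}(\mathcal N)$ nonterminal occurrences lie above them, and each attached piece has polynomial size. This is the required certificate.

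*Proof of hardness.* Take a CNF formula with $m$ variables. By adding tautological clauses, assume that every literal occurs. Use names $K_c$ for clauses and $P_{\ell,c}$ for $\ell\in c$. Let $S_\ell$ be the conjunction of the $P_{\ell,c}$ with $c\ni\ell$, and let $K$ be the conjunction of all $K_c$. The TBox contains all $K_c\sqsubseteq P_{\ell,c}$, and $S_\ell\sqsubseteq X_i$ for both literals $\ell$ of variable $i$. Put $C=H\sqcap X_1\sqcap\dots\sqcap X_m$ and $D=H\sqcap K$ with $H$ fresh.

A conjunction of names of $\mathcal T$ is equivalent to $K$ iff it contains every $K_c$. Given a satisfying assignment, we obtain one by specialising each $X_i$ to $S_\ell$ for its true literal, and then each $P_{\ell,c}$ to $K_c$.

Conversely, the set $\mathsf{sub}(S_\ell)\cup\{K_c\mid\ell\in c\}\cup\{\bot\}$ is closed under the productions. A derivation from $[X_i]$ either yields $X_i$ or enters this set for one literal $\ell$ of variable $i$. So all $K_c$ in a member of $\rho^*(X_i)$ belong to clauses containing one fixed literal of that variable. For a positive instance, Lemma 2.3 shows that these literals satisfy every clause. ∎

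### Semantic reachability in $\mathcal{ALC}$

We make two concepts act as players. Each reads a grid position and answers with a tile, without seeing the position given to the other. The TBox compares the answers. The difficulty is that we cannot choose the grammar: (J) may use any subconcept of the TBox, including those that do the comparing.

Let $e$ range over $(0,0),(1,0),(0,1)$. A *tile system* is a finite set $\Theta$ with binary relations $R_e$, where $R_{(0,0)}$ is equality. A *tiling* is a map $\tau:\mathbb N^2\to\Theta$ with $(\tau(z),\tau(z+e))\in R_e$ for all $z,e$. It has *seed* $t_0\dots t_l$ if $\tau(i,0)=t_i$ for $i\le l$. It is *stable* if, for some $d$ and all $i,j$,
$$\tau(i,j)=\tau(\min(i,d),\min(j,d)).\tag{1}$$

**Lemma 11.** *For some tile system, it is $\Sigma^0_1$-hard to decide whether a given seed has a stable tiling.*

Fix this system and let $\Sigma=\{0,1\}^2$. A word $p\in\Sigma^\omega$ has two tracks. Let $\mathsf{pos}(p)\in(\mathbb N\cup\{\infty\})^2$ give the first position of a $1$ in each track. Let $e\cdot p$ result from prefixing $0$ to track $k$ when $e_k=1$, so that $\mathsf{pos}(e\cdot p)=\mathsf{pos}(p)+e$. For $z\in\mathbb N^2$, let $p^z$ be the word with exactly one $1$ per track and $\mathsf{pos}(p^z)=z$. Then $e\cdot p^z=p^{z+e}$.

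The TBox $\mathcal T$ has four parts and does not depend on the seed.

**$\mathcal T_1$** contains $X\sqsubseteq O_a$ for all $a\in\Theta$, and
$$X\sqsubseteq\mathop{\sqcap}_{c\in\Sigma}(N_c\sqcup\forall r.X).$$
Read $O_a$ as "the answer is $a$" and $N_c$ as "the current letter is not $c$".

**$\mathcal T_2$** is a copy of $\mathcal T_1$ with names $X',O'_a,N'_c$ and the same role $r$.

**$\mathcal T_3$** uses a name $W=(e,a,b,c,c')$ for all $e$, all $a,b\in\Theta$, and all $c,c'\in\Sigma$ with $c'_k=c_k$ whenever $e_k=0$. This name is *initial* if $c'_k=0$ whenever $e_k=1$. Its *successors* are the names $(e,a,b,g,g')$ with $g'_k=c_k$ whenever $e_k=1$. Let $S_W$ be their disjunction. The GCIs are
$$W\sqsubseteq\exists r.S_W,\qquad W\sqcap N_c\sqsubseteq\bot,\qquad W\sqcap N'_{c'}\sqsubseteq\bot,$$
$$W\sqcap O_t\sqsubseteq\bot\quad(t\ne a),\qquad W\sqcap O'_t\sqsubseteq\bot\quad(t\ne b).$$
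A *run* is an infinite sequence of successive names starting with an initial one. Runs correspond exactly to tuples $(e,a,b,p)$: the last two components of the names spell $p$ and $e\cdot p$.

**$\mathcal T_4$** contains $U\sqsubseteq\forall r.U$, and $U\sqsubseteq O_a$ and $U\sqsubseteq O'_a$ for all $a$. For use in Section 4 it also contains, for all $c,g\in\Sigma$,
$$Z\sqsubseteq\exists s.Z_c,\qquad Z_c\sqsubseteq\exists r.Z_g,\qquad Z_c\sqcap Y\sqsubseteq\bot\quad(Y\in\{X,X',N_c,N'_c\}).$$

Given a seed, let $V$ be the disjunction of the following *violations*:

- all initial names with $(a,b)\notin R_e$;
- for $i\le l$ and $a\ne t_i$, the concept $W_0\sqcap\exists r.(W_1\sqcap\dots\exists r.W_i)$, where $W_0,\dots,W_i$ begin the run $((0,0),a,a,p^{(i,0)})$.

For $\Lambda\subseteq\Theta$, let $I(p,\Lambda)$ have domain $\mathbb N$, with $r$ as the successor relation. Let $N_c$ hold at $i$ iff $p_i\ne c$, and let $O_a$ hold everywhere if $a\in\Lambda$. Everything else is empty. This is a model of $\mathcal T$. Call $E\in\gamma^*(X)$ *total* if it holds at $0$ in $I(p,\Theta)$ for every $p$. These definitions and the next lemma have primed versions for $X'$.

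**Lemma 12.** *Every $E\in\gamma^*(X)$ is built from $\top$ and the names of $\mathcal T_1$ with $\sqcap,\sqcup,\forall r$. If it holds at $0$ in $I(p,\Theta)$, then it holds at $0$ in $I(p,\{a\})$ for some $a$.*

*Proof.* Take one point with only an $r$-loop, at which exactly the names of $\mathcal T_1$ hold. This is a model of $\mathcal T$. The members of $\mathsf{sub}(\mathcal T)$ true in it are exactly those of $\mathsf{sub}(\mathcal T_1)\setminus\{\bot\}$. This set is therefore closed under (J), and it is clearly closed under (U). It contains no negation, so (N) never applies. The first claim follows.

For the second, we show by induction that a subconcept of $E$ true at $i$ in $I(p,\Theta)$ is true at $i$ in some $I(p,\{a\})$. Leaves and disjunctions are immediate. So is $\forall r$, since $i$ has exactly one successor.

A conjunction $F_1\sqcap F_2$ comes from a production $[M_1\sqcap M_2]\to[M_1]\sqcap[M_2]$. Here $M_1$ and $M_2$ are conjunctions of concepts $N_c\sqcup\forall r.X$ over disjoint sets of letters. One of the sets, say that of $M_j$, omits $p_i$. So $M_j$ holds at $i$ in every $I(p,\Lambda)$. Since $M_j\sqsubseteq F_j$, so does $F_j$. Apply the induction hypothesis to the other conjunct. ∎

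Call a concept an *answer tree* if it is some $O_a$, or is $\sqcap_{c\in\Sigma}(N_c\sqcup\forall r.E_c)$ for answer trees $E_c$. Answer trees belong to $\gamma^*(X)$ and subsume $U$.

**Lemma 13.**

1. *If the seed has a stable tiling, then $V\sqcap E\sqcap E'$ is unsatisfiable for some answer tree $E$ and its primed copy $E'$.*
2. *If $E\in\gamma^*(X)$ and $E'\in\gamma^*(X')$ are total and $V\sqcap E\sqcap E'\sqsubseteq U$, then the seed has a stable tiling.*

*Proof.* (1) Use equation (1) to extend $\tau$ to infinite coordinates. The extension still respects each $R_e$, and $\tau(\mathsf{pos}(p))$ depends only on the first $d$ letters of $p$. For a word $u$ of length $d$, let $E_u=O_a$, where $a$ is this tile. For shorter words let $E_u=\sqcap_c(N_c\sqcup\forall r.E_{uc})$. Let $E$ be the concept of the empty word.

An instance of $V\sqcap E\sqcap E'$ starts an $r$-path labelled with a run $(e,a,b,p)$ that begins with a violation. The $i$-th element is not in $N_{p_i}$. So the $d$-th element is in $O_{\tau(\mathsf{pos}(p))}$, and $\mathcal T_3$ forces $a=\tau(\mathsf{pos}(p))$. Likewise $b=\tau(\mathsf{pos}(p)+e)$. Hence $(a,b)\in R_e$. If $p$ shares its first $i+1$ letters with $p^{(i,0)}$ for some $i\le l$, then also $a=t_i$. This excludes both kinds of violation.

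(2) Order $\Theta$. By Lemma 12, there is a least tile $\tau(z)$ such that $E$ holds at $0$ in $I(p^z,\{\tau(z)\})$. Define $\tau'$ from $E'$ in the same way. The map $\tau$ satisfies equation (1) for any $d$ greater than the role depth of $E$.

Given $z$ and $e$, label the path $\mathbb N$ with the run $(e,\tau(z),\tau'(z+e),p^z)$. Interpret the names of $\mathcal T_1$ as in $I(p^z,\{\tau(z)\})$, and those of $\mathcal T_2$ as in $I'(p^{z+e},\{\tau'(z+e)\})$. Leave everything else empty. This is a model of $\mathcal T$ in which $0$ satisfies $E\sqcap E'$ but not $U$. So $0$ does not satisfy $V$, and $(\tau(z),\tau'(z+e))\in R_e$.

The case $e=(0,0)$ gives $\tau=\tau'$, so $\tau$ is a stable tiling. Taking also $z=(i,0)$, the absence of violations of the second kind gives $\tau(i,0)=t_i$. ∎

**Theorem 14.** *For both operators, semantic reachability in $\mathcal{ALC}$ is $\Sigma^0_1$-complete, even for a fixed TBox.*

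*Proof.* For membership, enumerate the refinements and test equivalence. For hardness with $\gamma$, take a fresh $H$ and put
$$C=H\sqcap(U\sqcup V)\sqcap X\sqcap X',\qquad D=H\sqcap U.$$
If the seed has a stable tiling, Lemma 13.1 gives answer trees with $(U\sqcup V)\sqcap E\sqcap E'\equiv U$. So the instance is positive.

For the converse, note that $I(p,\Theta)$ remains a model when $U$ and all $O'_a$ are made true everywhere. Thus $U$ is satisfiable, and every $E\in\gamma^*(X)$ with $U\sqsubseteq E$ is total. The same holds for $X'$. For a positive instance, Lemma 2 gives $G\sqcap E\sqcap E'\equiv U$ with $V\sqsubseteq G$, $E\in\gamma^*(X)$ and $E'\in\gamma^*(X')$. Lemma 13.2 now yields a stable tiling.

For $\rho$, let $F^\circ$ result from exchanging $\sqcap$ with $\sqcup$, $\exists$ with $\forall$, and $\top$ with $\bot$. Let $\mathcal T^\circ$ contain $R^\circ\sqsubseteq L^\circ$ for each GCI $L\sqsubseteq R$ of $\mathcal T$. Complementing all concept names shows that $F\sqsubseteq_{\mathcal T}G$ iff $G^\circ\sqsubseteq_{\mathcal T^\circ}F^\circ$. Hence $\rho_{\mathcal T^\circ}(F^\circ)=\gamma_{\mathcal T}(F)^\circ$, and the reduction transfers. ∎

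This completes the proof of Theorem 5.

## 4 Repairing Ontologies

In this section an ontology $O$ is a finite list of GCIs and concept assertions. Following Troquard et al., fix a consistent *reference ontology* $O^{\rm ref}\subseteq O$, and take the operators w.r.t. its TBox $\mathcal T$. The *weakenings* of $C\sqsubseteq D$ are the GCIs $C'\sqsubseteq D'$ with $C'\in\rho(C)$ and $D'\in\gamma(D)$. Those of $D(a)$ are the assertions $D'(a)$ with $D'\in\gamma(D)$. In both cases we call $D$ the *head*. A *weakening repair* is a consistent ontology obtained from $O$ by repeatedly replacing an axiom with one of its weakenings.

For repair by deletion, one can decide in exponential time whether some repair entails a given set of wanted axioms, by trying all subsets. For weakening this is undecidable.

**Theorem 15.** *There are a fixed $\mathcal{ALC}$ ontology $O$ and a maximal consistent subset $O^{\rm ref}$ for which the following problem is $\Sigma^0_1$-complete: given a finite set $Q$ of axioms, does some weakening repair of $O$ entail $Q$?*

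*Proof.* Membership is by enumeration. For hardness, take $\mathcal T$ and $V$ from the tiling construction, and put
$$O^{\rm ref}=\mathcal T\cup\{Z(o)\},\qquad O=O^{\rm ref}\cup\{(\forall s.X)(o),\ (\forall s.X')(o)\},$$
$$Q=O^{\rm ref}\cup\{(\forall s.\mathsf{nnf}(\neg V))(o)\}.$$
Let $J$ have $o\in Z$ with four $s$-successors $z_c\in Z_c$, and all $r$-edges among the $z_c$, including loops. Let all $O_a,O'_a$ hold everywhere, and leave everything else empty. Then $J$ is a model of $O^{\rm ref}$. Each of the two added assertions contradicts $O^{\rm ref}$, so $O^{\rm ref}$ is maximal.

If the seed has a stable tiling, weaken $X$ and $X'$ in these assertions to the answer trees of Lemma 13.1. The result holds in $J$ and entails $Q$.

Conversely, let a weakening repair entail $Q$. In the one-point model with an $r$-loop and everything else empty, $\forall s.X$ holds and $\top$ is the only true member of $\mathsf{sub}(\mathcal T)$. So every generalisation of $\forall s.X$ is $\top$, which is equivalent to $\forall s.\top$, or is $\forall s.E$ with $E\in\gamma^*(X)$. Iterated weakenings of axioms of $O^{\rm ref}$ follow from $O^{\rm ref}$. The repair is therefore equivalent to
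$$O^{\rm ref}\cup\{(\forall s.E)(o),\ (\forall s.E')(o)\}$$
for some $E\in\gamma^*(X)$ and $E'\in\gamma^*(X')$.

Take a model of it. For every $p$, some $s$-successor of $o$ starts an $r$-path through $Z_{p_0},Z_{p_1},\dots$. Each name of $\mathcal T_1$ true at the $i$-th element is true at $i$ in $I(p,\Theta)$. By induction this extends to concepts built with $\top,\sqcap,\sqcup,\forall r$. So $E$ is total, and likewise $E'$.

If $V\sqcap E\sqcap E'$ had an instance in a model of $\mathcal T$, we could add that model disjointly and make the instance an $s$-successor of $o$. The result would satisfy the repair but not $Q$. So this concept is unsatisfiable, and Lemma 13.2 gives a stable tiling. ∎

We now consider the repair algorithm of Troquard et al. While the ontology is inconsistent, it selects an axiom and replaces it with a random weakening. We take this weakening to be uniformly distributed, so the new head is uniform in $\gamma(D)$.

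We use the standard drift bound (cf. Foster 1953). If a nonnegative process starts at $x$ and decreases in conditional expectation by at least $\varepsilon$ per step until it is stopped, then the expected stopping time is at most $x/\varepsilon$.

**Lemma 16.** *Let $h(C)$ be the expected number of uniformly random generalisation steps needed to reach $\top$ from $C$. Then $h(C)\le|C|+2^{O(n^3)}$.*

*Proof.* Put $\sigma=|C|$. The set $\gamma(C)$ has at most $2n\sigma$ members, each of size at most $\sigma+n$.

Let $\sigma_v$ be the size of the subconcept at position $v$. For each $v$ with $\sigma_v>n$, fix one step at $v$. Its result $C_v$ is smaller than $C$ by at least $\sigma_v-n$. If $C_v=C_w$, then $v$ and $w$ lie on one branch, since otherwise $C_w$ would still have a subconcept of size $\sigma_v>n$ at $v$. All positions with the same result thus lie within the replacement made at the topmost of them. So there are at most $n$ of them.

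Since the tree is at most binary,
$$\sum_v\sigma_v=\sum_v(\mathrm{depth}(v)+1)\ge\sum_{i=1}^{\sigma}\log_2 i\ge\sigma(\log_2\sigma-2).$$
Consequently,
$$\sum_{C'\in\gamma(C)}(|C'|-\sigma)\le 2n^2\sigma-\frac1n\sum_v(\sigma_v-n)\le\sigma\Big(2n^2+1-\frac{\log_2\sigma-2}{n}\Big).$$
For $\sigma\ge K:=2^{4n^3}$ this is at most $-2n\sigma$, so the expected size drops by at least $1$. From any $C$, a size below $K$ is therefore reached in at most $|C|$ expected steps.

From there, Lemma 2.2 shows that $\top$ is reached within $n$ steps with probability at least $\pi=(2nK)^{-1}(2n^2)^{-n}$. If this attempt fails, the size is below $K+n^2$ and we start again. Hence $h(C)\le|C|+(n+K+n^2)/\pi$. ∎

Call an axiom *spent* once its head has been $\top$, and let its weakenings inherit this status. A selection rule is *$\varepsilon$-fair* if in every iteration, given the history, it selects an unspent axiom with probability at least $\varepsilon>0$.

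Both rules of Troquard et al. are fair. Selection from a minimal inconsistent subset is $1$-fair, because an axiom with head $\top$ is never selected again. Uniform selection is $1/\mathbf{card}(O)$-fair, because spent axioms follow from $O^{\rm ref}$ and so an inconsistent ontology contains an unspent one.

**Theorem 17.** *In $\mathcal{ALC}$, with uniformly drawn weakenings and an $\varepsilon$-fair rule, the expected number of iterations is at most*
$$\big(|O|+\mathbf{card}(O)\cdot2^{O(n^3)}\big)/\varepsilon .$$
*There are $\mathcal{EL}_\bot$ ontologies of size $O(m)$, each with one axiom outside its reference ontology, on which always selecting that axiom is $1$-fair and takes $2^{\Omega(m)}$ expected iterations.*

*Proof.* Sum $h$ over the heads of the unspent axioms. Weakening an unspent axiom lowers this sum by $1$ in expectation, and weakening a spent one leaves it unchanged. The drift bound and Lemma 16 give the first claim.

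For the second, let $P=\exists s.A\sqcap\exists t.A$. Let $O^{\rm ref}$ consist of $Z(o)$ and
$$A\sqsubseteq\exists r_i.P,\qquad Z\sqcap\exists r_i.\top\sqsubseteq\bot\qquad(1\le i\le m).$$
Let $O$ add $A(o)$. The added axiom is unspent while the ontology is inconsistent, so the rule is $1$-fair. The ontology stays inconsistent while the head is $A$ or an $\exists r_i$-restriction.

The cover $\mathsf{UpCov}(A)$ consists of $A$ and the $m$ concepts $\exists r_i.P$. Call a replacement by one of the latter an *expansion*. Repeated expansions create occurrences of $A$ with addresses in $\{s,t\}^*$. An occurrence with an address of length $j$ has $3j$ proper ancestors. Each generalises one of $\exists r_i.P$, $P$, $\exists s.A$, $\exists t.A$, and so has at most four subsumers in $\mathsf{sub}(\mathcal T)$.

Thus $m$ outcomes of a step expand the occurrence, at most $12j$ rewrite a proper ancestor, and the others leave it in place. An outcome of one of the first two kinds occurs almost surely, since the algorithm terminates almost surely. So expansion comes first with probability at least $m/(m+12j)$.

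Put $g=\lfloor m/24\rfloor$. For each of the $2^g$ addresses of length $g$, an occurrence there is created and expanded with probability at least $(2/3)^{g+1}$. Expansions at different addresses are different iterations. The expected number of iterations is therefore at least $\frac23(4/3)^g$. ∎

## 5 Related Work

The operators, the repair algorithm and the one-step bounds are those of Troquard et al. (2018). Confalonieri et al. (2020) and Bernard, Kutz, and Troquard (2023) extended weakening to $\mathcal{SROIQ}$. Baader et al. (2018) noted that the original algorithm lacked a termination proof, and developed a terminating framework with different weakening relations. Confalonieri et al. (2022) studied refinement membership and proved almost-sure termination for $\mathcal{ALC}$. Almost-sure termination does not imply a finite expectation, which Theorem 17 provides.

Several of our techniques have earlier sources. Lemma 6 adapts the classical fact that ground rewriting generates regular tree languages (Brainerd 1969). Here there are infinitely many rules, defined by subsumption. The profiles in Theorem 9 follow the style of Lutz and Wolter's (2010) procedure for conservative extensions in $\mathcal{EL}$.

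Semantic reachability is a form of syntax-guided synthesis. For uninterpreted functions, Caulfield et al. (2015) proved such synthesis undecidable, and used tree automata intersection to show that a fragment is ExpTime-hard. Their grammar is part of the input, whereas ours is determined by the TBox. The idea of obtaining undecidability from two players with separate information goes back to Peterson and Reif (1979) and Pnueli and Rosner (1990). Lemma 12 shows that this separation survives arbitrary generalisation.

## 6 Conclusions

Recognising an iterated refinement has the same complexity as recognising a single step. The complexity can rise when we ask for a short refinement sequence or for a prescribed meaning. In $\mathcal{ALC}$, no algorithm decides whether weakening can reach a given meaning or keep given consequences.

Two questions remain open. The exponents in Theorem 17 are linear in the lower bound and cubic in the upper bound. Also, our undecidability proof uses cyclic GCIs, and we do not know whether semantic reachability is decidable for acyclic $\mathcal{ALC}$ terminologies.

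## Appendix

**Proof of Lemma 2.** (1) Each replacement subsumes the subconcept it replaces, and all constructors above a position are monotone.

(2) If $S\notin\mathsf{UpCov}(F)$, choose a minimal $S'\in\mathsf{sub}(\mathcal T)$ with $F\sqsubset S'\sqsubset S$. Then $S'\in\mathsf{UpCov}(F)$. Step to $S'$ and repeat. The visited members of $\mathsf{sub}(\mathcal T)$ strictly increase, so there are at most $n$ steps.

(3) The direction from right to left is clear. For the other, a concept equivalent to $H\sqcap G$ must contain $H$, because $G$ is satisfiable and $H$ can be interpreted freely. No step introduces $H$, so no step was made at or above its occurrence. The concept is therefore $H\sqcap F'_1\sqcap\dots\sqcap F'_m$ with $F'_i\in\gamma^*(F_i)$. Interpreting $H$ as the whole domain gives $F'_1\sqcap\dots\sqcap F'_m\equiv G$.

The arguments for $\rho$ are symmetric. ∎

**Proof of Lemma 3.** Every atom of $\mathsf{sat}(E)$ subsumes $E$, which gives the direction from right to left.

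Suppose that $\mathsf{sat}(E)$ does not clash. For each $\exists r.G\in\mathsf{sat}(E)$, take a model of $\mathcal T$ with an element that satisfies exactly the $\mathcal{EL}_\bot$ concepts subsuming $G$. The direct product of pointed countermodels, one for each non-subsumer, is such a model. Indeed, $\bot$ is a non-subsumer, and an $\mathcal{EL}_\bot$ concept holds at a tuple of a nonempty product iff it holds in every coordinate.

Form the disjoint union of these models. Add a root that carries the names in $\mathsf{sat}(E)$ and has the corresponding role edges to the chosen elements. The root satisfies exactly the concepts that $\mathsf{sat}(E)$ matches. So this is a model of $\mathcal T$ whose root satisfies $E$. If $E\sqsubseteq F$, then $\mathsf{sat}(E)$ matches $F$. ∎

**Proof of Lemma 11.** We use the usual encoding of computations by tiles. Fix a deterministic Turing machine with a $\Sigma^0_1$-complete halting problem. It works on cells $0,1,\dots$, starts at cell $0$, and moves its head at every step until it halts. A halting configuration is its own successor. Cell $-1$ holds a marker $\#$ and is never visited. Let $\Gamma$ be the set of cell contents, with the state recorded in the scanned cell, and let $\Box$ be the blank. Successive configurations are related by a local rule $\delta:\Gamma^3\to\Gamma$.

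Tiles are tuples $(x,y,z,b)\in\Gamma^3\times\{0,1\}$. The tile $(x',y',z',b')$ may stand

- to the right of $(x,y,z,b)$ iff $x'=y$, $y'=z$, and it equals $(\Box,\Box,\Box,1)$ in case $b=1$;
- above $(x,y,z,b)$ iff $y'=\delta(x,y,z)$, and $x'=\#$ in case $x=\#$.

The seed of an input lists the three-cell windows of the initial configuration centred at $0,\dots,l$. Here $l$ is chosen so that the last window is blank and lies beyond the input. Only the last tile has flag $b=1$.

In any tiling with this seed, tile $(i,j)$ shows cells $i-1,i,i+1$ of configuration $j$. For row $0$, this follows from the seed and the flag. In each later row, $\delta$ fixes the middle entries, and the overlaps and the marker fix the others. In a stable tiling two successive configurations coincide, so the machine halts.

Conversely, if the machine halts, its computation changes finitely many cells and is eventually constant. Its windows, with flag $1$ exactly at the points $(i,0)$ with $i\ge l$, form a stable tiling with the given seed. ∎
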